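\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title[Extremal Networks for Ising Detection]{Extremal Networks for Signal Detection under Ferromagnetic Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which ferromagnetic networks make a structured external field hardest and easiest to detect at a given temperature. Among networks with row sums at most one, the complete graph is the hardest. For the easiest networks we find sharp constants at every noncritical temperature and the rate at the critical one. At low temperature, with spontaneous magnetization $m$, the smallest possible risk against a field $A$ on $s$ sites is $\exp\{-(\rho m+o(1))sA\}$, and one of $N$ disjoint candidates can be located precisely above the threshold $sA=\log N/(\kappa m)$. The constants $\rho\approx0.1196$ and $\kappa\approx0.3398$ are explicit, and they also govern the best dilution of $\mathbb Z^d$. Optimality rests on a sharp comparison theorem for free energies with the Lee--Yang property.
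\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe one sample $X\in\{\pm1\}^n$ from the Ising distribution
\begin{equation}\label{eq:model}
\P_{\beta,Q,\mu}(X=x)\propto\exp\Big(\frac\beta2x^\top Qx+\mu^\top x\Big).
\end{equation}
Here $\beta\ge0$ is fixed, and the \emph{network} $Q$ is symmetric with nonnegative entries and zero diagonal. Given a nonempty class $\C_s$ of sets of $s$ sites each, the detection problem is
\[
H_0:\mu=0\quad\text{vs}\quad
H_1:\mu\in\Xi(\C_s,A):=\big\{\mu:\ \supp\mu\in\C_s,\ \mu_i\ge A\text{ on }\supp\mu\big\}.
\]

For independent observations this problem is classical \cite{ABDL,ACD}. Under \eqref{eq:model}, Deb, Mukherjee, Mukherjee and Yuan \cite{DMMY} found the detection rate on many graphs. They also showed that a large multiple of $\sqrt{\log n/s}$ suffices on any network with bounded row sums, when $\log|\C_s|=O(\log n)$. Bhattacharya, Mukherjee and Ray \cite{BMR} then computed sharp constants on the complete graph, on dense random graphs and on lattices. In their results dependence is sometimes irrelevant, sometimes helpful and sometimes harmful, according to the network. This suggests letting the network vary. At a given temperature, how hard can a network make the problem, and how easy?

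We know of no earlier treatment of this question. The nearest work is in equilibrium metrology, where Abiuso, Sekatski, Calsamiglia and Perarnau-Llobet \cite{ASCP} maximize the Fisher information over Hamiltonians. There one rigid cluster of spins is optimal. A rigid cluster cannot bring the testing risk below $1/2$, so our optimum is necessarily different.

We measure difficulty by the minimax risks of detecting the signal and of pointing to one of its sites:
\begin{align*}
\cR(Q,A)&=\inf_T\Big\{\P_{\beta,Q,0}(T=1)+\sup_{\mu\in\Xi(\C_s,A)}\P_{\beta,Q,\mu}(T=0)\Big\},\\
\cR^{\rm loc}(Q,A)&=\inf_{\hat\imath}\sup_{\mu\in\Xi(\C_s,A)}\P_{\beta,Q,\mu}(\hat\imath\notin\supp\mu).
\end{align*}
The infima run over tests $T(X)$ and site-valued estimators $\hat\imath(X)$. The network and the procedure may depend on $\beta,\C_s,A$, but not on $\mu$. Our findings are the following.

\begin{enumerate}
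\item[(i)] The Curie--Weiss constant of \cite{BMR} is the largest detection constant among all networks with row sums at most one (Theorem \ref{thm:hard}).
\item[(ii)] In the same family we find the smallest constant for $\beta<1$ and the best rate for $\beta=1$ (Theorem \ref{thm:high}). For $\beta>1$ we find the best risk exponent and the best localization constant (Theorem \ref{thm:low}). Disjoint cliques attain all of these.
\item[(iii)] The low temperature constants remain the same for dilutions of $\mathbb Z^d$, at every $\beta>\beta_c(d)$ (Theorem \ref{thm:lattice}).
\item[(iv)] The low temperature impossibility results come from a comparison of every Lee--Yang free energy with $\log\cosh$ (Theorem \ref{thm:LY}).
\end{enumerate}

Sections \ref{sec:mf} and \ref{sec:lat} state the results, Section \ref{sec:disc} lists what remains open, and Section \ref{sec:proofs} contains the proofs and technical lemmas.

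\subsection{Notation}
Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. We abbreviate $\P_{\beta,Q,\mu}$ to $\P_\mu$ and put $M_U=\sum_{i\in U}X_i$. For $S\in\C_s$, let
\[
\P_S=\P_{A\one_S},\qquad L_S=\frac{d\P_S}{d\P_0},\qquad
f_S(z)=\frac1{sA}\log\E_0e^{zAM_S}.
\]
A \emph{clique} is a set $V$ with $Q_{ij}=1/|V|$ for distinct $i,j\in V$ and no coupling to the other sites. Let
\[
\ell(x)=\frac{\log\cosh x}{x},\qquad I(u)=\sup_x\,(ux-\log\cosh x).
\]
Since $x\ell'(x)=\tanh x-\ell(x)>0$, the function $\ell$ maps $(0,\infty)$ increasingly onto $(0,1)$. Our two constants are
\[
\kappa=\max_{x>0}\frac{I(\tanh x)}x=\max_{x>0}\big(\tanh x-\ell(x)\big)\approx0.3398,
\qquad
\rho=\max_{x>0}\frac{I(\ell(x))}x\approx0.1196,
\]
with maximizers $x_\kappa\approx1.28$ and $x_\rho\approx2.0$. We use the Griffiths and FKG inequalities freely \cite{FV}. In particular, $\P_\mu$ is stochastically increasing in $\mu$.

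\section{Interactions of Mean-Field Strength}\label{sec:mf}

Let $\cQ_n$ consist of all networks with $\sum_jQ_{ij}\le1$ for every $i$. It contains the degree-normalized adjacency matrix of every regular graph, sparse or dense. In this section $N=|\C_s|$, and $m$ is the largest solution of $m=\tanh(\beta m)$. Thus $m>0$ exactly when $\beta>1$.

\subsection{The Hardest Network}

\begin{theorem}\label{thm:hard}
Fix $\beta\ge0$ and $\varepsilon>0$, and suppose $1\ll\log N\ll s$. If
\[
A\ge(1+\varepsilon)\cosh(\beta m)\sqrt{2\log N/s},
\]
then $\sup_{Q\in\cQ_n}\cR(Q,A)\to0$.
\end{theorem}

The constant is best possible. Take $N$ disjoint sets with $\log N\asymp\log n$ and $\log n\ll s\ll n/\log n$, and require $s\ll\sqrt n/\log n$ if $\beta=1$. By \cite[Theorem 1]{BMR}, the risk on the complete graph does not tend to zero when $A=(1-\varepsilon)\cosh(\beta m)\sqrt{2\log N/s}$. So the constant computed there is the maximum over $\cQ_n$. Theorem \ref{thm:hard} needs no density, randomness or expansion. On the other hand, it uses $|\C_s|$ where \cite{BMR} allows a covering number.

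\subsection{The Easiest Networks}

Let $\psi$ be the log moment generating function of the density proportional to $e^{-y^4/12}$, and set
\[
\kappa_1=\sup_{u>0}u^{-4/3}\big(u\psi'(u)-\psi(u)\big)\approx0.527.
\]

\begin{theorem}\label{thm:high}
Let $\C_s$ consist of $N$ disjoint sets, with $1\ll\log N\ll s$, and fix $c>0$.
\begin{enumerate}
\item[(a)] Let $\beta<1$ and $A=c(\log N/s)^{1/2}$. Then $\inf_{Q\in\cQ_n}\cR(Q,A)$ tends to $1$ if $c<\sqrt{2(1-\beta)}$, and to $0$ if $c>\sqrt{2(1-\beta)}$.
\item[(b)] Let $\beta=1$ and $A=c(\log N/s)^{3/4}$. The same infimum tends to $1$ if $c<(8/3)^{1/4}\approx1.28$, and to $0$ if $c>\kappa_1^{-3/4}\approx1.62$.
\end{enumerate}
\end{theorem}

Our main result concerns low temperature.

\begin{theorem}\label{thm:low}
Let $\beta>1$ and $\log N\ll s$.
\begin{enumerate}
\item[(a)] For an arbitrary class $\C_s$ and $1/s\ll A\ll1$,
\[
\inf_{Q\in\cQ_n}\cR(Q,A)=\exp\{-(\rho m+o(1))\,sA\}.
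\]
\item[(b)] Let the sets be disjoint, $N\to\infty$, and $A=c\log N/s$ with $c>0$ fixed. Then
\[
\inf_{Q\in\cQ_n}\cR^{\rm loc}(Q,A)\longrightarrow
\begin{cases}1,&c<1/(\kappa m),\\0,&c>1/(\kappa m).\end{cases}
\]
\end{enumerate}
\end{theorem}

We comment on the optimal networks. They consist of independent cliques, and the procedures use only the majority sign of each. The useful size is dictated by the signal: a clique should contain about $x_\rho/(mA)$ signal sites in (a), and $x_\kappa/(mA)$ in (b). In (a) the cliques are shared among all candidates. The usual price $\log N$ for scanning therefore disappears, and detection is possible as soon as $sA\to\infty$. Part (b) shows that no network removes this price from localization. Lowering the temperature makes the hardest network harder and the easiest network easier.

\subsection{A Comparison Theorem}

The difficulty in Theorem \ref{thm:low} is to exclude all other networks. Let $\cL$ be the class of holomorphic functions $f$ on $\{\Re z>0\}$ such that
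\begin{enumerate}
\item[(L1)] $\Re f'\ge0$;
\item[(L2)] $f$ is real on $(0,\infty)$, $f'\le1$ there, and $f(0+)=0$;
\item[(L3)] $\Re f(x+iy)\le f(x)$ for all $x>0$ and $y\in\mathbb R$.
\end{enumerate}
Every $f_S$ lies in $\cL$ (Lemma \ref{lem:basic}). Property (L1) reflects the Lee--Yang theorem, and (L3) reflects positivity of the measure.

\begin{theorem}\label{thm:LY}
Let $f\in\cL$ be different from $0$ and from $z\mapsto z$. For $t>0$, define $k_f(t)>0$ by
\[
f(t)=k_f(t)\log\cosh\big(t/k_f(t)\big).
\]
Then $k_f$ is nondecreasing. Consequently, every $f\in\cL$ satisfies
\begin{equation}\label{eq:LY}
f'(1)-f(1)\le\kappa,\qquad \max_{0\le\alpha\le1}\{\alpha f(1)-f(\alpha)\}\le\rho.
\end{equation}
Equality holds for $f(z)=x^{-1}\log\cosh(xz)$, with $x=x_\kappa$ and $x=x_\rho$ respectively.
\end{theorem}

One may read $k_f(t)$ as an effective number of independent rigid clusters, which can only grow with the field. For $f=f_S$, \eqref{eq:LY} says that in every ferromagnet the relative entropy of $\P_S$ with respect to $\P_0$ is at most $\kappa sA$, and their Chernoff information is at most $\rho sA$. The GHS inequality \cite{GHS} alone gives $1/2$ in place of $\kappa$. It matters that the theorem covers all of $\cL$: we apply it to limits of $f_S/m$, and this produces the factor $m$ in Theorem \ref{thm:low}.

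Deriving inequalities from the Lee--Yang property goes back to Newman \cite{New}. The use of positivity, in the form (L3), to constrain a distribution of zeros comes from work on Obrechkoff's inequality \cite{BE,EF}. The kernels in our proof were suggested by the Beurling--Selberg interpolation method \cite{GV}.

\section{Diluted Interactions on Lattices}\label{sec:lat}

Now let the sites form a cube in $\mathbb Z^d$, $d\ge2$, with free boundary conditions. Let $\C_s$ be the class of all its subcubes with $s$ sites. The admissible networks are the \emph{dilutions}
\[
\cQ_{n,d}=\{Q:\ 0\le Q_{ij}\le\one(\|i-j\|_1=1)\}.
\]
In this section $N=n/s$, and $m$ is the spontaneous magnetization of the nearest neighbor model on $\mathbb Z^d$.

\begin{theorem}\label{thm:lattice}
Let $\beta>\beta_c(d)$ and $1\ll\log N\ll s$.
\begin{enumerate}
\item[(a)] If $\log N/s\ll A\ll1$, then $\inf_{Q\in\cQ_{n,d}}\cR(Q,A)=\exp\{-(\rho m+o(1))sA\}$.
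\item[(b)] If $A=c\log N/s$ with $c>0$ fixed, then $\inf_{Q\in\cQ_{n,d}}\cR^{\rm loc}(Q,A)$ tends to $1$ for $c<1/(\kappa m)$, and to $0$ for $c>1/(\kappa m)$. In the second case the same dilution gives $\cR(Q,A)\to0$.
\end{enumerate}
\end{theorem}

In the plus phase of the intact lattice the detection threshold has order $(\log N/s)^{1/2}$ \cite{BMR}. The optimal dilution in (b) cuts the lattice into cubes of volume about $x_\kappa/(mA)$. It deletes a vanishing fraction of the edges, and it detects and locates fields of order $\log N/s$.

\section{Discussions}\label{sec:disc}

We have not determined the constant at $\beta=1$. We expect cliques to be optimal there too, which would make it $\kappa_1^{-3/4}$. On lattices, Theorem \ref{thm:lattice} leaves open how far below the localization threshold a dilution can detect. Finally, the optimal networks for $\beta\ge1$ are tuned to $A$, and we do not know the cost of using one network for a wide range of signal strengths.

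\begin{thebibliography}{99}
\bibitem{ASCP} P. Abiuso, P. Sekatski, J. Calsamiglia and M. Perarnau-Llobet. Fundamental limits of metrology at thermal equilibrium. arXiv:2402.06582.
\bibitem{ABDL} L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38 (2010).
\bibitem{ACD} E. Arias-Castro, E. Cand\`es and A. Durand. Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39 (2011).
\bibitem{BE} W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. arXiv:1409.4640.
\bibitem{BMR} S. Bhattacharya, R. Mukherjee and G. Ray. Sharp signal detection under ferromagnetic Ising models. arXiv:2110.02949.
\bibitem{Bod1} T. Bodineau. Slab percolation for the Ising model. \emph{Probab. Theory Related Fields} 132 (2005).
\bibitem{Bod2} T. Bodineau. Translation invariant Gibbs states for the Ising model. \emph{Probab. Theory Related Fields} 135 (2006).
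\bibitem{CM} O. Couronn\'e and R. J. Messikh. Surface order large deviations for 2D FK-percolation and Potts models. \emph{Stochastic Process. Appl.} 113 (2004).
\bibitem{DMMY} N. Deb, R. Mukherjee, S. Mukherjee and M. Yuan. Detecting structured signals in Ising models. arXiv:2012.05784.
\bibitem{EN} R. S. Ellis and C. M. Newman. The statistics of Curie--Weiss models. \emph{J. Stat. Phys.} 19 (1978).
\bibitem{EF} A. Eremenko and A. Fryntov. Remarks on the Obrechkoff inequality. arXiv:1409.4849.
\bibitem{FV} S. Friedli and Y. Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
\bibitem{GV} S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265 (1981).
\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970).
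\bibitem{LeeYang} T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions II. \emph{Phys. Rev.} 87 (1952).
\bibitem{New} C. M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41 (1975).
\bibitem{Pea} P. A. Pearce. Mean-field bounds on the magnetization for ferromagnetic spin models. \emph{J. Stat. Phys.} 25 (1981).
\bibitem{Pis} A. Pisztora. Surface order large deviations for Ising, Potts and percolation models. \emph{Probab. Theory Related Fields} 104 (1996).
\bibitem{Tho} C. J. Thompson. Upper bounds for Ising model correlation functions. \emph{Comm. Math. Phys.} 24 (1971).
\end{thebibliography}

\section{Proofs of Main Results}\label{sec:proofs}

We prove the comparison theorem first and the statistical results next. The auxiliary Lemmas \ref{lem:basic}--\ref{lem:cells} are in Section \ref{sec:lemmas}.

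\subsection{Proof of Theorem \ref{thm:LY}}

The plan is to write $f'$ as a mixture of explicit curves, one of which is $\tanh$, and then to check a linear inequality on each curve.

Let $K(z)=z\coth z$. This function is even, and its only poles are at $i\pi j$ for integers $j\ne0$. For $z\ge0$, $|\Im w|<\pi$ and $0\le\eta<\pi$, define
\[
g(z,w)=\frac{K'(z+w)+K'(z-w)}2,\qquad
\Gamma(z,\eta)=\int_0^\eta g(z,iu)\,du.
\]
For $z>0$,
\[
\Gamma(z,\eta)=\Im K(z+i\eta)=\frac{\eta\sinh2z-z\sin2\eta}{\cosh2z-\cos2\eta}.
\]
Hence $\Gamma\ge0$, $\Gamma(z,\eta)\to\eta$ as $z\to\infty$, and $\Gamma(z,\pi/2)=\frac\pi2\tanh z$.

On the real line, $K''(x)/2=(x\coth x-1)/\sinh^2x$ is the convolution of the probability density $\frac12\sech^2$ with itself. Also $g(z,x)=\frac12\int_{x-z}^{x+z}K''$. So for real $x$ we have $0\le g\le1$, with $g\to1$ as $z\to\infty$ and $g\to0$ as $x\to\infty$, and $\int_0^\infty g(z,x)\,dx=z$.

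By (L1), (L2) and the Herglotz representation, each $f\in\cL$ has the form
\begin{equation}\label{eq:herglotz}
f'(z)=\int_{(0,\infty)}\frac{2z}{z^2+y^2}\,\nu(dy),\qquad \nu\ge0,\quad\int\frac{\nu(dy)}{1+y^2}<\infty.
\end{equation}
There is no linear term and no atom at $0$, because $f'$ is bounded on $(0,\infty)$.

\begin{lemma}\label{lem:mixture}
Let $f\in\cL$ and $r(x)=f(x)-\Re f(x+i\pi)\ge0$. For $z>0$,
\begin{equation}\label{eq:mixture}
f'(z)=\frac2\pi\int_{(0,\pi)}\Gamma(z,\pi-y)\,\nu(dy)+\frac2{\pi^2}\int_0^\infty g(z,x)r(x)\,dx.
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
\frac2\pi\int_{(0,\pi)}(\pi-y)\,\nu(dy)+\frac2{\pi^2}\int_0^\infty r(x)\,dx\le1.
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:herglotz} from $x$ to $x+i\pi$ gives $r(x)=\int R(x,y)\,\nu(dy)$, where
\[
R(x,y)=\log(x^2+y^2)-\tfrac12\log\big(x^2+(y-\pi)^2\big)-\tfrac12\log\big(x^2+(y+\pi)^2\big).
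\]
We take Fourier transforms in $x$, at frequency $\xi>0$. The transform of $\frac12\sech^2x$ is $(\pi\xi/2)/\sinh(\pi\xi/2)$. That of $\log\frac{x^2+a^2}{x^2+b^2}$ is $2\pi(e^{-|b|\xi}-e^{-|a|\xi})/\xi$. With $\eta=(\pi-y)_+$, these give
\[
\hat g(z,\xi)=\frac{\pi^2\xi\sin z\xi}{2\sinh^2(\pi\xi/2)},\qquad
\hat R(\xi,y)=\frac{2\pi}\xi\big(2e^{-y\xi}\sinh^2(\pi\xi/2)-\sinh\eta\xi\big).
\]
The inversion formula $g(z,w)=\pi^{-1}\int_0^\infty\hat g(z,\xi)\cos(w\xi)\,d\xi$ extends analytically to $|\Im w|<\pi$. Therefore
\[
\Gamma(z,\eta)=\frac\pi2\int_0^\infty\frac{\sin z\xi\,\sinh\eta\xi}{\sinh^2(\pi\xi/2)}\,d\xi.
\]
Parseval's identity now yields
\[
\frac2{\pi^2}\int_0^\infty g(z,x)R(x,y)\,dx
=\int_0^\infty\sin z\xi\Big(2e^{-y\xi}-\frac{\sinh\eta\xi}{\sinh^2(\pi\xi/2)}\Big)d\xi
=\frac{2z}{z^2+y^2}-\frac2\pi\Gamma(z,\eta).
\]
Integrate this against $\nu$ to obtain \eqref{eq:mixture}. Fubini's theorem applies because $\sup_x|R(x,y)|\le C/y^2$ for $y\ge2\pi$, while $\int_0^\infty|R(x,y)|\,dx\le C$ for $y\le2\pi$. All integrands in \eqref{eq:mixture} are nonnegative. Letting $z\to\infty$, Fatou's lemma and $f'\le1$ give \eqref{eq:mass}.
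\end{proof}

Fix $t>0$, and define
\[
\theta=(\tanh t-\ell(t))\cosh^2t>0,\qquad
\cT\phi=\theta\phi(t)-\int_0^t\phi(z)\,dz,\qquad F=\cT\tanh.
\]

\begin{lemma}\label{lem:sign}
We have $\cT g(\cdot,x)\le F$ for $x\ge0$, and $\cT\Gamma(\cdot,\eta)\le F\eta$ for $0\le\eta<\pi$. Also $F\ge0$.
\end{lemma}

\begin{proof}
Put $D(w)=F-\cT g(\cdot,w)$. We must show that $D(x)\ge0$ and $\int_0^\eta D(iu)\,du\ge0$. The last claim then follows from $F=\lim_{x\to\infty}D(x)$.

\emph{Step 1: a formula for $D$.} Write $v=\sinh^2w$ and $v_1=\sinh^2t$. The addition formulas give
\[
\int_0^tg(z,w)\,dz=\frac{K(t+w)+K(t-w)}2-K(w)=v_1\,\frac{K(t)-K(w)}{v_1-v}.
\]
Differentiating in $t$ gives $g(t,w)$, and we obtain
\[
(v_1-v)^2D(w)=F(v_1-v)^2-\theta v_1K'(t)(v_1-v)+\big(K(t)-K(w)\big)P(v),
\]
where $P(v)=v_1(v_1-v)+\theta v\sinh2t$ is affine and $P(0)>0$.

At $w=i\pi/2$ we have $v=-1$, $K(w)=0$ and $\int_0^tg(z,w)\,dz=t\tanh t$. Thus
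\[
D(i\pi/2)=t\big(\tanh t-\ell(t)-\theta\sech^2t\big)=0.
\]
The polynomial part of the formula for $D$ is therefore divisible by $1+v$. That is,
\begin{equation}\label{eq:D}
(v_1-v)^2D(w)=(1+v)\tilde P(v)-P(v)K(w)
\end{equation}
for some affine $\tilde P$.

As $w$ ranges over $i[0,\pi/2)\cup[0,\infty)$, the variable $v$ ranges over $(-1,\infty)$. On this set,
\[
K(w)=\int_0^1\frac{dp}{1-p^2\tanh^2w}=(1+v)J(v),\qquad J(v):=\int\frac{\sigma(da)}{1+av},
\]
where $\sigma$ is the law of $1-p^2$ for $p$ uniform on $(0,1)$. Hence, on the same set,
\begin{equation}\label{eq:Psi}
(v_1-v)^2D(w)=(1+v)\Psi(v),\qquad\Psi:=\tilde P-PJ.
\end{equation}

\emph{Step 2: the sign of $\Psi$.} Since $D$ is bounded near $w=t$, the function $\Psi$ has a double zero at $v_1$. Since $\Gamma(\cdot,\pi/2)=\frac\pi2\tanh$,
\begin{equation}\label{eq:zero}
\int_0^{\pi/2}D(iu)\,du=0.
\end{equation}
So $\Psi$ has a further zero $v_0\in(-1,0)$.

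For $j\ge1$, the divided difference of $v\mapsto P(v)/(1+av)$ at nodes $y_0,\dots,y_j$ equals $(-a)^jP(-1/a)/\prod_i(1+ay_i)$. Define
\[
\omega(a)=\frac{a^2P(-1/a)}{(1+av_0)(1+av_1)^2}.
\]
The divided difference $\Psi[v_0,v_1,v_1]$ vanishes, which says that $\int\omega\,d\sigma=0$. Hence $P(-1/a_0)=0$ for some $a_0\in(0,1)$. As $P$ is affine with $P(0)>0$, it is positive on $[-1,\infty)$, and $\omega(a)$ has the sign of $a-a_0$. Newton's interpolation formula and $\int\omega\,d\sigma=0$ give
\begin{align*}
\Psi(v)&=(v-v_0)(v-v_1)^2\,\Psi[v_0,v_1,v_1,v]\\
&=(v-v_0)(v-v_1)^2\int\omega(a)\Big(\frac a{1+av}-\frac{a_0}{1+a_0v}\Big)\sigma(da).
\end{align*}
The integrand is nonnegative, because $a/(1+av)$ increases with $a$. So $\Psi\le0$ on $(-1,v_0]$ and $\Psi\ge0$ on $[v_0,\infty)$.

By \eqref{eq:Psi} and continuity, $D(x)\ge0$ for all $x\ge0$. Also, as $u$ runs from $0$ to $\pi/2$, $D(iu)$ is first nonnegative and then nonpositive. With \eqref{eq:zero}, this proves $\int_0^\eta D(iu)\,du\ge0$ for $\eta\le\pi/2$.

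\emph{Step 3: the range $\pi/2<u<\pi$.} The ratio $\tilde P/P$ of affine functions has no pole on $[-1,\infty)$, so it is monotone there. At $v_0$ and $v_1$ it agrees with $J$, which is positive and strictly decreasing. It is therefore decreasing, and $\tilde P>0$ on $[-1,v_1]$. For $\pi/2<u<\pi$ we have $v=-\sin^2u\in(-1,0)$ and $K(iu)=u\cot u<0$. Now \eqref{eq:D} shows that $D(iu)>0$, which completes the proof.
\end{proof}

Apply $\cT$ to \eqref{eq:mixture}. Lemma \ref{lem:sign} and \eqref{eq:mass} give $\cT f'\le F$, that is,
\[
\theta f'(t)-f(t)\le\theta\tanh t-\log\cosh t\qquad(f\in\cL,\ t>0).
\]
In particular, $f(t)=\log\cosh t$ implies $f'(t)\le\tanh t$. The class $\cL$ is invariant under $f(z)\mapsto f(cz)/c$ for $c>0$. Taking $c=t/x$, we conclude that for all $t,x>0$,
\begin{equation}\label{eq:compare}
f(t)/t=\ell(x)\quad\Longrightarrow\quad f'(t)\le\tanh x.
\end{equation}

For $f=0$ and $f(z)=z$, \eqref{eq:LY} is trivial. For any other $f\in\cL$, analyticity gives $0<f(t)/t<1$, so $x(t)=\ell^{-1}(f(t)/t)=t/k_f(t)$ is well defined and smooth. By \eqref{eq:compare},
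\[
t\,\ell'(x(t))\,x'(t)=f'(t)-f(t)/t\le\tanh x(t)-\ell(x(t))=x(t)\,\ell'(x(t)).
\]
Thus $x(t)/t$ is nonincreasing, which means that $k_f$ is nondecreasing. At $t=1$ the same display gives $f'(1)-f(1)\le\kappa$.

Finally, write $x=x(1)$. For $0<\alpha\le1$ we have $x(\alpha)\ge\alpha x$, and so
\[
\alpha f(1)-f(\alpha)\le\frac{\alpha x\,\ell(x)-\log\cosh(\alpha x)}x\le\frac{I(\ell(x))}x\le\rho.
\]
For $f(z)=x^{-1}\log\cosh(xz)$, the first two inequalities are equalities when $\tanh(\alpha x)=\ell(x)$, and $f'(1)-f(1)=\tanh x-\ell(x)$. This gives the cases of equality. \qed

\subsection{Proofs of the Statistical Results in Section \ref{sec:mf}}

Below, $\bar m(h)$ is the magnetization bound of Lemma \ref{lem:envelope}. It decreases to $m$ as $h\downarrow0$.

\subsubsection{Proof of Theorem \ref{thm:hard}}
The alternative shrinks as $A$ grows, so we may assume equality in the hypothesis. Then $A\to0$. Covariances are nonnegative, so for $0\le a\le A$,
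\[
\Var_{a\one_S}(M_S)\ge\sum_{i\in S}\big(1-(\E_{a\one_S}X_i)^2\big)\ge s\big(1-\bar m(A)^2\big).
\]
Since $1-\bar m(A)^2\to1-m^2=\sech^2(\beta m)$, Lemma \ref{lem:scan}(b) applies uniformly in $Q$. \qed

\subsubsection{Proof of Theorem \ref{thm:high}}
\emph{Upper bounds.} Place $\lfloor s/b\rfloor$ disjoint cliques of size $b$ in each candidate, and leave all other sites isolated. We use the following limits \cite{EN} for a clique $V$ of size $b\to\infty$ in zero field. If $\beta<1$, then $b^{-1/2}M_V$ converges in law to $N(0,1/(1-\beta))$. If $\beta=1$, then $b^{-3/4}M_V$ converges in law to the density proportional to $e^{-y^4/12}$.

In (a), choose $\chi$ with $2/c^2<\chi<1/(1-\beta)$. By Fatou's lemma there is a fixed $b$ with $\Var_0(M_V)>\chi b$. Since $A\to0$, we eventually have $\Var_{a\one_S}(M_S)\ge\chi s$ for all $a\in[0,A]$. Lemma \ref{lem:scan}(b) applies.

In (b), choose $u$ with $(c/u)^{4/3}(u\psi'(u)-\psi(u))>1$, and let $b=\lceil(u/A)^{4/3}\rceil$. Then $b\to\infty$ and $s/b\sim(c/u)^{4/3}\log N$. By Lemma \ref{lem:envelope}, $\log\E_0\exp(tb^{-3/4}M_V)\le3^{1/3}t^{4/3}$ for all $t>0$, so the moment generating functions converge. Isolated sites contribute nonnegatively to $\alpha f_S(1)-f_S(\alpha)$, by convexity. Hence
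\[
\liminf\frac{sA\{\alpha f_S(1)-f_S(\alpha)\}}{(1-\alpha)\log N}\ge\Big(\frac cu\Big)^{4/3}\frac{\alpha\psi(u)-\psi(\alpha u)}{1-\alpha}.
\]
The right side exceeds $1$ for $\alpha$ close to $1$, and Lemma \ref{lem:scan}(a) applies.

\emph{Lower bounds.} We use a truncated second moment, as in \cite{BMR}, with estimates that are uniform in $Q\in\cQ_n$. Put $\gamma=1/2$ in (a) and $\gamma=3/4$ in (b). By Lemma \ref{lem:envelope} and the assumption on $c$, there is $\varepsilon>0$ with
\[
\tfrac12sA\,\bar m(A)\le(1-2\varepsilon)\log N.
\]
By Lemma \ref{lem:basic}, under $\P_S$ the variable $\log L_S$ has mean at most $(1-2\varepsilon)\log N$ and variance at most $2\log N$. Let $\tilde L_S=L_S\one(L_S\le N^{1-\varepsilon})$. Chebyshev's inequality gives $\E_0\tilde L_S=\P_S(L_S\le N^{1-\varepsilon})\to1$.

By the GHS inequality, covariances decrease under nonnegative fields. Therefore, for all $S,S'\in\C_s$,
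\begin{equation}\label{eq:pair}
\log\E_0L_SL_{S'}=\int_0^A\!\!\int_0^A\Cov_{a\one_S+a'\one_{S'}}(M_S,M_{S'})\,da\,da'\le A^2\Cov_0(M_S,M_{S'}).
\end{equation}
Call $S'$ a \emph{partner} of $S$ if the right side exceeds $1/\log N$. We bound the number of partners. For any nonempty set $U$ and $a=|U|^{-\gamma}$, spin symmetry and Lemma \ref{lem:envelope} give
\[
\tfrac12a^2\Var_0(M_U)\le\E_0e^{aM_U}\le e^{|U|a\bar m(a)}\le C.
\]
Thus $\Var_0(M_U)\le2C|U|^{2\gamma}$. Suppose $S$ has $j\ge1$ partners, with union $U$. Cauchy--Schwarz gives
\[
j/\log N\le A^2\Cov_0(M_S,M_U)\le C'(\log N)^{2\gamma}j^\gamma,
\]
so $j=O((\log N)^{10})$.

For partners use $\E_0\tilde L_S\tilde L_{S'}\le N^{1-\varepsilon}$, and for all other pairs use \eqref{eq:pair}. The average $\tilde L=N^{-1}\sum_S\tilde L_S$ then satisfies
\[
\E_0\tilde L^2\le e^{1/\log N}+O\big(N^{-\varepsilon}(\log N)^{10}\big)\to1.
\]
Hence $\tilde L\to1$ in $L^2(\P_0)$, and $\cR(Q,A)\ge\E_0\min(1,\tilde L)\to1$. \qed

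\subsubsection{Proof of Theorem \ref{thm:low}}
\emph{Lower bounds.} We claim that as $A\to0$, uniformly in $Q$ and $S$,
\begin{equation}\label{eq:limit}
f_S'(1)-f_S(1)\le\kappa m+o(1),\qquad
\max_{0\le\alpha\le1}\{\alpha f_S(1)-f_S(\alpha)\}\le\rho m+o(1).
\end{equation}
Take any sequence $f_j$ of such functions, with $A_j\to0$. The derivatives $f_j'$ have nonnegative real part and $f_j'(1)\in[0,1]$, so they form a normal family. The $f_j$ are also $1$-Lipschitz on $[0,\infty)$ and vanish at $0$. Along a subsequence they therefore converge, locally uniformly on the half-plane and uniformly on $[0,1]$, to some $f\in\cL$. Lemma \ref{lem:envelope} gives $f_j'(t)\le\bar m(tA_j)\to m$ for every $t>0$. Thus $f/m\in\cL$, and Theorem \ref{thm:LY} applied to $f/m$ proves \eqref{eq:limit}.

The lower bound in (a) follows from \eqref{eq:limit} and Lemma \ref{lem:chernoff}.

For (b), write $c\kappa m=1-2\varepsilon$ with $\varepsilon>0$. By \eqref{eq:limit} and Lemma \ref{lem:basic}, under $\P_S$ the variable $\log L_S$ has mean at most $(1-2\varepsilon+o(1))\log N$ and variance at most $c\log N$. So for every estimator,
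\[
\P_S(\hat\imath\in S)\le\P_S(L_S>N^{1-\varepsilon})+N^{1-\varepsilon}\P_0(\hat\imath\in S)
=o(1)+N^{1-\varepsilon}\P_0(\hat\imath\in S).
\]
The sets are disjoint, so the average of the right side over $S$ is at most $o(1)+N^{-\varepsilon}$.

\emph{Upper bound in (a).} Let $x=x_\rho$ and $k=\lceil msA/x\rceil$, so that $1\ll k\ll s$. Assign the sites independently and uniformly to classes $V_1,\dots,V_k$. For $S\in\C_s$, the discrepancy
\[
\Delta_S=\sum_{j=1}^k\big||S\cap V_j|-s/k\big|
\]
has mean at most $\sqrt{ks}$. It depends on $s$ assignments, and each can change it by at most $2$. By the bounded differences inequality and a union bound, some assignment satisfies
\[
\max_S\Delta_S\le\sqrt{ks}+\sqrt{2s\log(2N)}=:\delta^2s,\qquad\delta\to0.
\]
Fix such an assignment and make every $V_j$ a clique. For each $S$, all but at most $\delta k$ of the cliques contain a subset of $S$ of size $b=\lceil(1-\delta)s/k\rceil$, and $mAb\to x$.

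Reject when the sum of the $k$ majority signs exceeds $k\ell(x)$. By Lemma \ref{lem:cells}, both error probabilities are at most
\[
\exp\{-k(I(\ell(x))-o(1))\}=\exp\{-(\rho m-o(1))sA\}.
\]

\emph{Upper bound in (b).} Let $x=x_\kappa$ and $b=\lceil x/(mA)\rceil$. Place $k=\lfloor s/b\rfloor$ disjoint cliques of size $b$ in each candidate. The score of a candidate is the sum of its $k$ majority signs. Output any site of a candidate with the highest score.

We have $kI(\tanh x)\sim c\kappa m\log N$, and $c\kappa m>1$. So there are $u\in(0,\tanh x)$ and $\varepsilon>0$ with $kI(u)\ge(1+\varepsilon)\log N$ for large $n$. By Lemma \ref{lem:cells}, the true candidate scores more than $uk$ with probability tending to one. The probability that another candidate does so is at most $N^{-\varepsilon}$. \qed

\subsection{Proof of Theorem \ref{thm:lattice}}

\emph{Lower bounds.} The proof of \eqref{eq:limit} used the family of networks only through Lemma \ref{lem:envelope}, which also covers $\cQ_{n,d}$. The box contains at least $2^{-d}N$ disjoint members of $\C_s$. Both lower bounds therefore follow exactly as in Theorem \ref{thm:low}.

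\emph{Upper bounds.} Let $x=x_\rho$ in (a) and $x=x_\kappa$ in (b). Tile the box by cubic cells of side $b=\lceil(x/(mA))^{1/d}\rceil$, leaving out incomplete cells. Keep exactly the edges inside the cells. Put
\[
q=\lfloor s^{1/d}/b\rfloor-1,\qquad k=q^d\sim msA/x\to\infty.
\]
A \emph{window} is a cubic array of $k$ cells, and its score is the sum of their majority signs. There are $O(Nk)$ windows, and every $S\in\C_s$ contains one.

In (a), reject if some score exceeds $k\ell(x)$. Since $\log(Nk)=o(k)$, Lemma \ref{lem:cells} and a union bound give the stated exponent.

In (b), note that $\tanh x_\kappa>1/2$. Indeed, concavity of $\tanh$ gives $\ell(x)\ge\frac12\tanh x$, so $\frac12\tanh x_\kappa\ge\kappa\ge\tanh1-\ell(1)>\frac14$. Choose $u\in(1/2,\tanh x)$ and $\varepsilon>0$ with $kI(u)\ge(1+\varepsilon)\log N$ for large $n$. Output a central site of a window with the highest score. If $S$ is the true support, the following hold with probability tending to one.
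\begin{itemize}
\item Some window inside $S$ scores more than $uk$, by Lemma \ref{lem:cells}.
\item No window disjoint from $S$ does. The union bound is $O(kN^{-\varepsilon})$, and $k=O(\log N)$.
\item No window that meets $S$ but has its central site outside $S$ does. There are $O(k)$ such windows. In each, at most $(1/2+1/q)k$ cells meet $S$, and the remaining signs are independent and fair. Since $u>1/2$, Hoeffding's inequality bounds each probability by $e^{-c'k}$ for some $c'>0$.
\end{itemize}
On these events the output lies in $S$. The first two estimates also show that rejecting when some score exceeds $uk$ has vanishing risk. \qed

\subsection{General Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:basic}
For every network, $f_S\in\cL$, and for $t>0$,
\[
f_S'(t)=\frac{\E_{tA\one_S}M_S}s,\qquad
f_S''(t)=\frac As\Var_{tA\one_S}(M_S)\le\frac{f_S'(t)}t.
\]
Under $\P_S$, the variable $\log L_S$ has mean $sA(f_S'(1)-f_S(1))\le\frac12sAf_S'(1)$ and variance at most $sAf_S'(1)$.
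\end{lemma}

\begin{proof}
The Lee--Yang theorem \cite{LeeYang,FV} says that a ferromagnetic partition function is nonzero when all fields have positive real part. Let the fields outside $S$ tend to zero. By Hurwitz's theorem, $\E_0e^{zAM_S}\ne0$ for $\Re z>0$. This expectation is $e^{zAs}$ times a polynomial of degree $s$ in $\zeta=e^{-2zA}$, whose roots therefore satisfy $|\zeta_j|\ge1$. Hence
\[
f_S'(z)=\frac1s\sum_{j=1}^s\frac{1+\zeta/\zeta_j}{1-\zeta/\zeta_j}
\]
has positive real part, which is (L1). The derivative formulas and (L2) are immediate, and (L3) is the triangle inequality.

By \eqref{eq:herglotz}, $f_S'(t)/t$ is nonincreasing. This gives $f_S''(t)\le f_S'(t)/t$ and $f_S(1)\ge f_S'(1)/2$. The remaining claims follow from $\log L_S=AM_S-sAf_S(1)$.
\end{proof}

For $h>0$, define $\bar m(h)$ as follows. For $\cQ_n$ it is the positive root of $\bar m=\tanh(\beta\bar m+h)$. For $\cQ_{n,d}$ it is the magnetization of the plus state on $\mathbb Z^d$ in the uniform field $h$. In both cases $\bar m(h)\downarrow m$ as $h\downarrow0$; see \cite[Chapter 3]{FV} for the lattice.

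\begin{lemma}\label{lem:envelope}
If $0\le\mu_i\le h$ for all $i$, then $0\le\E_\mu X_i\le\bar m(h)$ throughout the corresponding family. For $\cQ_n$ we have $\bar m(h)\le h/(1-\beta)$ if $\beta<1$, and $\bar m(h)\le(3h)^{1/3}$ if $\beta=1$.
\end{lemma}

\begin{proof}
Nonnegativity and the lattice bound are Griffiths' inequalities. For $\cQ_n$ this is the classical mean-field bound \cite{Tho,Pea}, whose proof we recall. Write $\bar m=\bar m(h)$. The measure $\P_\mu$ is a product measure with fields $\mu_i+\beta\bar m\sum_jQ_{ij}\le\atanh\bar m$, reweighted by
\[
\exp\Big\{\frac\beta2\sum_{i,j}Q_{ij}(\bar m-X_i)(\bar m-X_j)\Big\}.
\]
Under the product measure all moments of $\bar m-X_i$ are nonnegative. For odd $j$, the $j$th moment is at least $\frac12(1-\bar m)(1+\bar m)^j-\frac12(1+\bar m)(1-\bar m)^j\ge0$. Expanding the exponential gives $\E_\mu(\bar m-X_i)\ge0$. The last two bounds follow from $\atanh u\ge u+u^3/3$.
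\end{proof}

\begin{lemma}\label{lem:scan}
Let $N=|\C_s|\to\infty$. Each of the following implies $\cR(Q,A)\to0$.
\begin{enumerate}
\item[(a)] For some fixed $\alpha\in(0,1)$ and $\delta>0$, and all $S\in\C_s$,
\[
sA\{\alpha f_S(1)-f_S(\alpha)\}\ge(1-\alpha)(1+2\delta)\log N.
\]
\item[(b)] $\Var_{a\one_S}(M_S)\ge\chi_ns$ for all $S\in\C_s$ and $a\in[0,A]$, where $\liminf\chi_nsA^2/(2\log N)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reject when $\max_SL_S>N^{1+\delta}$. By Markov's inequality the type I error is at most $N^{-\delta}$. The rejection region is increasing, so for the type II error it suffices to consider $\mu=A\one_S$. Under (a),
\[
\P_S(L_S\le N^{1+\delta})\le N^{(1+\delta)(1-\alpha)}\,\E_0L_S^\alpha\le N^{-(1-\alpha)\delta}.
\]
Under (b), $f_S''\ge A\chi_n$ on $[0,1]$, so $\alpha f_S(1)-f_S(\alpha)\ge\frac12\alpha(1-\alpha)A\chi_n$. Thus (a) holds for large $n$, with $\alpha$ close to $1$.
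\end{proof}

\begin{lemma}\label{lem:chernoff}
If $H=sA\ge1$, then for every network and every $S\in\C_s$,
\[
\log\cR(Q,A)\ge-H\max_{0\le\alpha\le1}\{\alpha f_S(1)-f_S(\alpha)\}-2H^{2/3}.
\]
\end{lemma}

\begin{proof}
Write $f=f_S$. Choose $\alpha_0\in(0,1)$ with $f'(\alpha_0)=f(1)$, and let $\alpha=\max(\alpha_0,H^{-1/3})$. Let $p_t$ be the mass function of $\P_{tA\one_S}$, and put $W=AM_S-Hf'(\alpha)$. Since $f'(\alpha)\ge f(1)$,
\[
\min(p_0,p_1)\ge p_\alpha\exp\big\{-H(\alpha f'(\alpha)-f(\alpha))-|W|\big\}.
\]
The risk is at least $\sum\min(p_0,p_1)$. Under $p_\alpha$, Lemma \ref{lem:basic} gives $\E W^2=Hf''(\alpha)\le H/\alpha\le H^{4/3}$. Jensen's inequality therefore yields
\[
\log\cR(Q,A)\ge-H\big(\alpha f'(\alpha)-f(\alpha)\big)-H^{2/3}.
\]
If $\alpha=\alpha_0$, the expression in parentheses equals $\alpha f(1)-f(\alpha)$. Otherwise it is at most $\alpha=H^{-1/3}$.
\end{proof}

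A \emph{cell} is a set $V$ with no coupling to its complement. Its \emph{majority sign} $Y_V$ is the sign of $M_V$, with ties broken by the spin at a fixed site of $V$. We set $Y_\emptyset=0$. Majority signs are odd increasing functions of the spins, and those of disjoint cells are independent under every $\P_\mu$.

\begin{lemma}\label{lem:cells}
Let $\Sigma$ be the sum of the majority signs of $k\to\infty$ disjoint cells.
\begin{enumerate}
\item[(a)] If $\mu=0$ on these cells, then $\P_\mu(\Sigma>uk)\le e^{-kI(u)}$ for $0<u<1$.
\item[(b)] Suppose that the cells are cliques and $\beta>1$, or that they are intact lattice cubes and $\beta>\beta_c(d)$. Let $A\to0$, and let $b'$ be integers with $mAb'\to x>0$. Suppose that $\mu\ge0$, and that all but $o(k)$ of the cells $V$ contain a set $B$ of size $b'$ on which $\mu\ge A$, with $B=V$ in the lattice case. Then, uniformly over such $\mu$, we have $\P_\mu(\Sigma\le uk)\to0$ for each $u<\tanh x$, and
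\[
\P_\mu\big(\Sigma\le k\ell(x)\big)\le\exp\{-k(I(\ell(x))-o(1))\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound for fair signs.

For (b) we use the zero-field law of large numbers: $|M_V|/|V|\to m$ in probability as $|V|\to\infty$. For cliques see \cite{EN}. For lattice cubes with free boundary conditions see \cite{CM} when $d=2$, and \cite{Pis} together with \cite{Bod1,Bod2} when $d\ge3$. In a clique, exchangeability also gives $\E_0(M_B/b'-M_V/|V|)^2\le1/b'$.

In both cases, $AM_B-xY_V\to0$ in $\P_0$-probability, uniformly over the cells in question, and $AM_B$ is bounded. By monotonicity in the field,
\[
\E_\mu Y_V\ge\frac{\E_0\,Y_Ve^{AM_B}}{\E_0\,e^{AM_B}}=\tanh x+o(1).
\]
The first claim follows from Chebyshev's inequality. For the second, take $\lambda=x-\atanh\ell(x)>0$. For each of these cells, $\E_\mu e^{-\lambda Y_V}\le\cosh(x-\lambda)/\cosh x+o(1)$. For each of the other $o(k)$ cells the expectation is at most $e^\lambda$. Using $\log\cosh x=x\ell(x)$, we get
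\[
\frac1k\log\P_\mu\big(\Sigma\le k\ell(x)\big)\le-(x-\lambda)\ell(x)+\log\cosh(x-\lambda)+o(1)=-I(\ell(x))+o(1).\qedhere
\]
\end{proof}

\end{document}
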